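# On the Convergence of In-context Generation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models can perform in-context generation (ICG): given several paragraphs on one topic, they write another on that topic. Jiang et al. (2024) explain this with a hierarchical latent variable model, and show that its predictions converge in probability for every topic that repeats in pretraining. This paper gives a short proof of their theorem under the same assumptions. We first observe that, in every context, some next paragraph divides the likelihood ratio of a wrong hypothesis by at least a fixed factor. Such a paragraph is drawn infinitely often. The ratio is a nonnegative martingale and so converges, and its limit must therefore be zero. The proof needs no concentration inequality, treats modes and topics together, and yields almost sure convergence.

## 1 Introduction

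Large language models can pick up a task from examples in their prompt (Brown et al., 2020). This ability, in-context learning (ICL), is often modeled as Bayesian inference of a latent concept (Xie et al., 2022; Wies et al., 2023). Jiang et al. (2024) study its generative counterpart, ICG, in a model where a latent *mode* governs the *topics* of successive paragraphs. Their main theorem says that a long prompt on a repeated topic determines both the next topic and the distribution of the next paragraph.

Their proof uses two lemmas, four propositions and five corollaries. It bounds the mode posterior by Azuma's inequality and the topic posterior by Hoeffding's inequality, and then carries both tail bounds through two mixtures. We replace it with two observations:

1. *One posterior probability controls both claims.* The prompt has the law of a pretraining document conditioned on a single event of positive probability. It suffices to rule out the finitely many alternatives to that event.
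2. *One paragraph per context rules out an alternative.* A KL divergence is an average of log-ratios, so some paragraph has a log-ratio at least as large. The size of the other log-ratios never has to be estimated.

The underlying idea is classical. Martingale convergence was applied to posteriors by Doob (1949), and to likelihood ratios of competing models by, for example, Laskey (1992). Identifying the limit by showing that any other value would be disturbed is familiar from social learning (Smith and Sørensen, 2000) and from critical branching processes (Durrett, 2019, Section 4.3). Our contribution is to reduce the whole ICG theorem to one such argument. The complete proof is in Appendices A and B.

## 2 Settings

We use the model of Jiang et al. (2024). Numbered references to their results follow their submitted manuscript.

### 2.1 Pretrained Distribution

Let $A$ and $B$ be the finite sets of modes and topics, and let $X\subseteq\Sigma^*$ be the set of possible paragraphs over a vocabulary $\Sigma$. A mode $\alpha$ selects a Markov chain of topics $\beta_1,\beta_2,\dots$, and each topic emits a paragraph:

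$$p(\alpha,\beta_{1:N},x_{1:N})=p(\alpha)\,p(\beta_{1:N}\mid\alpha)\prod_{n=1}^N p(x_n\mid\beta_n).\tag{1}$$

We regard $p$ as the law of an infinite document together with its latent variables. Every mode has positive prior probability. A *context* $h$ is a finite, possibly empty, sequence of paragraphs.

#### 2.1.1 Assumptions

**Assumption 1.** *Under one mode $\hat\alpha$, the repetition mode, $\beta_n=\beta_1$ for every $n$.*

**Assumption 2.** *There are constants $c_1,c_2>1$ such that, for all modes $\alpha\ne\alpha'$, topics $\beta\ne\beta'$ and contexts $h$, the next-paragraph distributions satisfy*

$$\mathrm{KL}\big(p(\cdot\mid h,\alpha)\,\|\,p(\cdot\mid h,\alpha')\big)\ge\log c_1,\qquad \mathrm{KL}\big(p(\cdot\mid\beta)\,\|\,p(\cdot\mid\beta')\big)\ge\log c_2 .$$

**Assumption 3.** *$0<c_3\le p(x\mid\beta)\le c_4<1$ for all $x\in X$ and $\beta\in B$.*

The original statement writes $\Sigma^*$ for $X$. No distribution on an infinite set has a positive lower bound, so Assumption 3 has to be read on a finite set of possible paragraphs. Appendix C also covers all of $\Sigma^*$, under a weaker form of this assumption.

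#### 2.1.2 Topic Types

The *repeated* topics form the set $R=\{\beta: p(\beta_1=\beta\mid\hat\alpha)>0\}$. The remaining topics may occur under other modes, or not at all.

### 2.2 Problem Formalization

A prompt on topic $\hat\beta$ consists of independent samples $x_1,x_2,\dots$ from $p(\cdot\mid\hat\beta)$. We study the *in-context topic-repetition rate* (ICTR) and the *ICG distribution*, defined respectively by

$$p(\hat\beta\mid x_{1:N}):=p(\beta_{N+1}=\hat\beta\mid x_{1:N}),\qquad p(x\mid x_{1:N}):=p(x_{N+1}=x\mid x_{1:N}).$$

## 3 Theoretical Support

**Theorem 1.** *Let Assumptions 1–3 hold, and let the prompt be on a topic $\hat\beta\in R$. Then the following hold almost surely.*

1. *The ICTR tends to one:*
$$\lim_{N\to\infty}p(\hat\beta\mid x_{1:N})=1.\tag{2}$$
2. *The ICG distribution tends to the distribution of the topic:*
$$\lim_{N\to\infty}\ \sup_{x\in\Sigma^*}\big|p(x\mid x_{1:N})-p(x\mid\hat\beta)\big|=0.\tag{3}$$

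Almost sure convergence implies convergence in probability, so this contains Theorem 1 of Jiang et al. (2024).

*Proof Sketch.* Consider the event

$$E=\{\alpha=\hat\alpha,\ \beta_1=\hat\beta\}.\tag{4}$$

Given $E$, the document is a prompt on $\hat\beta$, and both claims follow once $p(E\mid x_{1:N})\to1$. The event can fail through a wrong mode or a wrong repeated topic. We compare a wrong mode with $\hat\alpha$, and a wrong topic with $\hat\beta$. In either case the likelihood ratio converges, yet it shrinks by a fixed factor infinitely often. Hence it tends to zero (Appendix A), and so does the posterior probability of that alternative (Appendix B).

## 4 Discussions

The original proof is the only earlier proof of this theorem that we know. We compare ours with it and with the general methods that could be adapted to the problem.

**Concentration is not needed.** Jiang et al. (2024) and Wies et al. (2023) show that a log-likelihood ratio stays near its negative drift. Wakayama and Suzuki (2026) likewise assume a drift and exponential moment bounds. Our proof controls no fluctuations and does not use the value of $c_4$.

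**Affinity estimates are not needed.** The square-root method (Walker, 2004; Choi and Ramamoorthi, 2008, Lemma 3.6) also avoids Hoeffding's inequality. Here it takes three estimates: from KL divergence to Hellinger affinity, from one paragraph to $N$, and from affinity to the posterior. Theorem 1 needs none of them. We carry them out in Appendix C to obtain a rate.

**No consistency theorem is invoked.** Doob's consistency theorem (see Miller, 2018) concerns i.i.d. models, whereas the modes here can generate dependent paragraphs. Beyond the i.i.d. case, one must first show that the competing laws are mutually singular (Choi and Ramamoorthi, 2008, Section 7.2). Lemma 1 does this work directly.

**The prompt law differs from the repetition mode.** Lemma 1 of Jiang et al. (2024) centers the log-ratios at their conditional means under $p(\cdot\mid\hat\alpha)$. The prompt instead follows $p(\cdot\mid E)$, under which the centered sum need not be a martingale. We work under $p(\cdot\mid\hat\alpha)$ first and condition on $E$ afterwards, which preserves almost sure statements.

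## 5 Conclusions

ICG on repeated topics follows from one fact: a convergent nonnegative sequence that shrinks by a fixed factor infinitely often has limit zero. Applied to likelihood ratios, this removes wrong modes and wrong topics alike, and proves both parts of the theorem.

## Limitations

Like the original theorem, ours concerns the pretrained distribution itself. It gives no guarantee for a trained network or for topics outside $R$. The main proof gives no rate of convergence, which requires the separate argument in Appendix C.

## A Lemma

We use one textbook fact: *a nonnegative martingale converges almost surely to a finite limit* (Durrett, 2019, Theorem 4.2.12).

**Lemma 1.** *Let $u,v$ be laws of an infinite sequence in $X$, with all next-paragraph probabilities at least $c_3>0$. Suppose that, for some $c>1$, every context $h$ satisfies $\mathrm{KL}(u(\cdot\mid h)\,\|\,v(\cdot\mid h))\ge\log c$. Then, almost surely under $u$,*

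$$L_n:=\frac{v(x_{1:n})}{u(x_{1:n})}\longrightarrow0.$$

*Proof.* Appending $x$ to a context $h$ multiplies the ratio by $v(x\mid h)/u(x\mid h)$, which has mean one under $u(\cdot\mid h)$. So $L_n$ is a nonnegative martingale under $u$, and almost surely has a finite limit $L$.

The KL divergence is an average of the numbers $\log\frac{u(x\mid h)}{v(x\mid h)}$, so one of them is at least $\log c$. Thus every context has a next paragraph for which

$$L_{n+1}\le L_n/c.\tag{5}$$

That paragraph has conditional probability at least $c_3$. Starting at any given step, the probability that (5) fails $k$ times in a row is therefore at most $(1-c_3)^k$, which tends to zero. Hence (5) almost surely holds infinitely often. Taking limits along those steps gives $L\le L/c$, so $L=0$. □

## B Complete Proof of Theorem 1

The event $E$ in (4) has positive probability because $\hat\beta\in R$. By Assumption 1, the prompt has the law of the document given $E$. Put $\varepsilon_N=1-p(E\mid x_{1:N})$.

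### B.1 Property of the posterior

Up to a null set, the complement of $E$ is the disjoint union of the finitely many events $H$ below. We pair each with an event $G\supseteq E$ and a constant $c$.

| Alternative $H$ | Reference $G$ | $c$ |
|---|---|---|
| $\{\alpha=\alpha'\}$, for $\alpha'\in A\setminus\{\hat\alpha\}$ | $\{\alpha=\hat\alpha\}$ | $c_1$ |
| $\{\alpha=\hat\alpha,\ \beta_1=\beta\}$, for $\beta\in R\setminus\{\hat\beta\}$ | $E$ | $c_2$ |

Lemma 1 applies to $u=p(\cdot\mid G)$ and $v=p(\cdot\mid H)$. Its KL condition is Assumption 2. Its lower bound follows from Assumption 3, since every next-paragraph distribution is a mixture of the distributions $p(\cdot\mid\beta)$. Therefore

$$p(H\mid x_{1:N})\le\frac{p(x_{1:N},H)}{p(x_{1:N},G)}=\frac{p(H)}{p(G)}\,L_N\longrightarrow0\tag{6}$$

almost surely given $G$. Since $E\subseteq G$ and $p(E)>0$, this also holds almost surely given $E$. Summing over $H$ shows that $\varepsilon_N\to0$ for almost every prompt.

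### B.2 Property of the predictive distributions

Given $E$ and $x_{1:N}$, the next topic is $\hat\beta$ and the next paragraph has law $p(\cdot\mid\hat\beta)$. The posterior gives weight $1-\varepsilon_N$ to $E$ and weight $\varepsilon_N$ to its complement. So, for every $x\in\Sigma^*$,

$$1-p(\hat\beta\mid x_{1:N})\le\varepsilon_N,\qquad\big|p(x\mid x_{1:N})-p(x\mid\hat\beta)\big|\le\varepsilon_N.\tag{7}$$

This proves (2) and (3). □

## C Convergence Speed

This appendix is not needed for Theorem 1. It applies the square-root method (Walker, 2004; Choi and Ramamoorthi, 2008) to the same pairs $(G,H)$. We may take $c_3<c_4$, and we put $\lambda=\log(c_4/c_3)$.

**Proposition 1.** *For a prompt on $\hat\beta\in R$,*

$$\mathbb E[\varepsilon_N]\le\frac{1}{p(E)}\left((|A|-1)\,e^{-\frac{N\log^2c_1}{2\lambda^2}}+(|R|-1)\,e^{-\frac{N\log^2c_2}{2\lambda^2}}\right).\tag{8}$$

*Proof.* Fix $H$, $G$ and $c$ from the table, and a context $h$. Write $a=p(\cdot\mid h,G)$ and $b=p(\cdot\mid h,H)$ for the next-paragraph distributions, and let $\rho=\sum_x\sqrt{a(x)b(x)}$. Both are mixtures of topic distributions, so $|\log(a/b)|\le\lambda$. Assumption 2 in both directions, followed by the Cauchy–Schwarz inequality, gives

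$$2\log c\le\sum_x(a-b)\log\frac ab\le\lambda\sum_x\big|\sqrt a-\sqrt b\big|\big(\sqrt a+\sqrt b\big)\le2\lambda\sqrt{1-\rho^2}.$$

Hence $\rho\le r:=e^{-\log^2c/(2\lambda^2)}$ in every context. Summing out the last paragraph $N$ times gives $\sum_{h\in X^N}\sqrt{p(h\mid G)\,p(h\mid H)}\le r^N$. Since $p(h,E)\le p(h\mid G)$ and $p(h,H)\le p(h\mid H)$,

$$p(E)\,\mathbb E\big[p(H\mid x_{1:N})\big]=\sum_{h\in X^N}\frac{p(h,E)\,p(h,H)}{p(h)}\le\sum_{h\in X^N}\min\{p(h,E),p(h,H)\}\le r^N.$$

Summing over $H$ proves (8). □

By (7) and Markov's inequality, either error exceeds $t>0$ with probability at most $1/t$ times the right side of (8).

This proof uses Assumption 3 only through $0<p(x\mid\beta)\le e^\lambda p(x\mid\beta')$, which can hold on all of $\Sigma^*$. The bound (8) is summable in $N$, so it gives $\varepsilon_N\to0$ almost surely. Theorem 1 therefore holds under this weaker condition as well.

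Our mode exponent is four times that in Proposition 1 of Jiang et al. (2024). Our topic exponent is a quarter of the value $2\log^2c_2/\lambda^2$ in their Proposition 2, but that value is too large in general. To see this, take two equally likely repeated topics with laws $(\frac34,\frac14)$ and $(\frac14,\frac34)$. Then $\lambda=\log3$ and $\log c_2=\lambda/2$, so their exponent is $1/2$ and ours is $1/8$. For even $N$, the two topics tie with probability

$$\binom N{N/2}\Big(\frac3{16}\Big)^{N/2}\ge\frac{(3/4)^{N/2}}{N+1}.$$

No exponent above $\frac12\log\frac43\approx0.144$ is therefore possible in this example.
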